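\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\PP}{\mathscr{P}_*}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Iterated free moment maps in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we iterate the construction of Bahr and Boschert (2021), which sends a centered probability measure on the line with finite nonzero variance to the free Gibbs measure of which it is the moment measure. The semicircular law is its fixed point, a fact which led Diez (2024) to the free moment Stein kernels. We show that, up to dilations, this fixed point attracts every such measure at a uniform speed: after $n\geq 2$ steps, the derivative of the monotone transport from the semicircular law is within a factor $\exp(C2^{-n})$ of a constant, where $C$ is universal. We then prove that every non-semicircular orbit converges at the exact rate $k^{-n}$ for some integer $k\geq 2$, with the $k$-th Chebyshev polynomial as its profile, and that every $k\geq2$ occurs. The proofs rest on two further results: the construction reverses the dispersive order, and every measure it produces is a Lipschitz image of the semicircular law, with constant at most a universal multiple of its standard deviation.
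\end{abstract}
\maketitle

\section{Introduction}

Cordero-Erausquin and Klartag \cite{CEK} proved that a centered probability measure $\mu$ on $\R^d$ which is not carried by a hyperplane can be written $\mu=(\nabla\varphi)_\sharp e^{-\varphi}dx$ for a convex function $\varphi$, its \emph{moment map}. Fathi \cite{F} noted that the standard Gaussian is the only fixed point of $\mu\mapsto e^{-\varphi}dx$, and turned the Hessian of $\varphi$ into a Stein kernel for $\mu$.

Bahr and Boschert \cite{BB} found the free counterpart on the line. Let $\PP$ be the set of centered probability measures on $\R$ with finite nonzero variance. Each $\mu\in\PP$ equals $(\varphi')_\sharp\nu_\varphi$ for a unique centered free Gibbs measure $\nu_\varphi$ with convex potential, and we write $\M\mu:=\nu_\varphi$. Diez \cite{D1} started from the fact that the standard semicircular law $\eta$ is the fixed point of $\M$. He built a free Stein kernel from $\varphi$, attached a Dirichlet form to it, and proved free versions of the contraction theorems of Caffarelli \cite{Ca} and Klartag \cite{K}, for uniformly convex potentials and transport maps assumed to be smooth.

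\bigbreak
Since $\M\mu$ belongs again to $\PP$, the construction can be repeated. \emph{Is the fixed point attracting, and how fast?} We have not found this question in the literature. As $\M$ inverts dilations, the most one can expect is convergence to a pair of semicircular laws with reciprocal variances.

The aim of this paper is to answer the question for every $\mu\in\PP$. Let $T_n$ be the nondecreasing map sending $\eta$ to $\M^n\mu$. We prove in Theorem \ref{main} that there is $\lambda>0$ such that, with $\lambda_n=\lambda^{(-1)^n}$,
\[
\|\log (T_n'/\lambda_n)\|_\infty\leq C\,2^{-n},\qquad n\geq 2,
\]
where $C$ does not depend on $\mu$. The initial measure may have atoms, gaps or unbounded support, and yet two steps make it bi-Lipschitz equivalent to a semicircular law, with a universal constant. For the classical construction, no number of steps suffices in general (Section \ref{remarks}). We then prove in Theorem \ref{rate} that, unless $\mu$ is semicircular, there are an integer $k\geq2$ and $c\neq0$ such that
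\[
\lambda_n^{-1}T_n=\Id+c\,(-k)^{-n}U_k+o(k^{-n})
\]
in Lipschitz norm, where $U_k$ is the Chebyshev polynomial of the second kind. Every $k\geq2$ occurs (Theorem \ref{all}), so the rate $2^{-n}$ is optimal.

The main tool is a comparison principle which needs no regularity: $\M$ reverses the dispersive order (Theorem \ref{order}). A quantitative form of it shows that every measure in the range of $\M$ is a Lipschitz image of $\eta$, with constant at most a universal multiple of its standard deviation (Theorem \ref{lip}). Neither uniform convexity nor smoothness is assumed. In one variable, this strengthens the Poincar\'e inequality given by the free KLS bound of Diez \cite{D3}.

\bigbreak
The closest iterations we know are commutative. Ivaki \cite{I} iterated the curvature image of a convex body, solving a Minkowski problem at each step, and obtained convergence from a monotone functional and compactness. Hunter \cite{H} studied a Monge--Amp\`ere iteration which contains the toric Ricci iteration; there the target measure stays fixed. Our mode of convergence recalls the superconvergence in the free central limit theorem \cite{BV}.

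We borrow three ideas. Lemma \ref{robinson} is a singular-kernel version of a property of Robinson matrices used by Atkins, Boman and Hendrickson \cite{ABH}. Proposition \ref{max} is a weak form of the maximum principle argument of \cite{Ca,D1}. Section \ref{exact} adapts the Dirichlet quotient method of Agmon and Nirenberg \cite{AN} and Foias and Saut \cite{FS}.

\section{Definitions and Notations}

Let $\eta(dx)=\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $I=(-2,2)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $\eta$, and $L^2_0$ is the space of real centered functions in $L^2(\eta)$. Double integrals written without a measure are taken against $\eta\otimes\eta$. We set
\[
\Delta f(x,y)=f(x)-f(y),\qquad \J f(x,y)=\frac{f(x)-f(y)}{x-y},\qquad \osc f=\sup|\Delta f|.
\]

\begin{definition}
Let $\CC\subset L_0^2$ be the closed convex cone of nondecreasing functions, and let $\VV=\CC-\CC$. We write $f\preceq g$ if $g-f\in\CC$. For a Lipschitz function $f$ we put $\ell(f)=\operatorname{ess\,inf}f'$. A Lipschitz $X\in\CC$ is \emph{bi-Lipschitz} if $\ell(X)>0$, and its \emph{distortion} is then $R(X)=\Lip X/\ell(X)$.
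\end{definition}

The space $\VV$ contains all centered Lipschitz functions. The map $Y\mapsto Y_\sharp\eta$ identifies $\CC\setminus\{0\}$ with $\PP$. Under this identification, $\preceq$ is the \emph{dispersive order}: $\mu\preceq\nu$ means that any two quantiles of $\mu$ are at most as far apart as the corresponding quantiles of $\nu$.

Let $L(\rho)=-\iint\log|s-t|\,d\rho(s)d\rho(t)$. The free Gibbs measure $\nu_\varphi$ is the minimizer of $L(\rho)+\int\varphi\,d\rho$. Let $T(\rho,\mu)$ be the supremum of $\int st\,d\pi(s,t)$ over the couplings $\pi$ of $\rho$ and $\mu$.

\begin{theorem}[Bahr and Boschert, Theorem 2.5 in \cite{BB}]\label{BB}
For $\mu\in\PP$, the functional $L(\rho)+T(\rho,\mu)$ has a unique centered minimizer $\M\mu$ among probability measures with finite second moment. It is absolutely continuous and compactly supported. It is also the only centered measure of the form $\nu_\varphi$, with $\varphi$ convex, such that $(\varphi')_\sharp\nu_\varphi=\mu$.
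\end{theorem}

Suppose that $V:\R\to\R$ is convex and tends to $+\infty$ at $\pm\infty$. Then $\nu_V$ is compactly supported, $\int V'd\nu_V=0$ and $\int sV'(s)\,d\nu_V=1$. Hence $\nu_V$ lies in the range of $\M$ as soon as it is centered.

We let $\M$ act on $\CC\setminus\{0\}$. Since the monotone coupling maximizes the correlation, $\M Y$ is the unique minimizer on $\CC$ of
\[
F_Y(X)=\langle X,Y\rangle-\iint\log\J X .
\]
It is bounded and strictly increasing, and $\M(aY)=a^{-1}\M Y$ for $a>0$.

\bigbreak
The Chebyshev polynomials $U_0=1$, $U_1=\Id$, $U_{j+1}=xU_j-U_{j-1}$ form an orthonormal basis of $L^2(\eta)$, and $\J U_j=\sum_{i=1}^jU_{i-1}\otimes U_{j-i}$. The number operator is given by $\N U_j=jU_j$. Let $H$ be the Hilbert space of functions $f=\sum_{j\geq1}a_jU_j$ with $\|f\|_H^2=\sum ja_j^2<\infty$. For centered Lipschitz $f,h$, uniform approximation by polynomials with uniformly bounded derivatives gives
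\[
\langle f,h\rangle_H=\iint\J f\,\J h,\qquad \|f\|_2\leq\|f\|_H\leq\Lip f .
\]

We will use two elementary inequalities. Comparing $f(x)$ with the $\eta$-average of $f$ on $I\cap[x-\eps/2,x+\eps/2]$, we get for every $\eps>0$
\begin{equation}\label{interp}
\osc f\leq\eps\Lip f+C_\eps\|f\|_1 .
\end{equation}
Next, put $p_s=\eta((s,2))$ and $e_s=\mathbf 1_{(s,2)}-p_s$. For $f,h\in\CC$ we have
\begin{equation}\label{layer}
|\Delta h|=\int_I|\Delta e_s|\,dh(s)\quad\text{a.e.},\qquad \langle f,h\rangle=\frac12\iint|\Delta f|\,|\Delta h| .
\end{equation}
By Tonelli's theorem, $\langle f,h\rangle=\iint\langle e_s,e_t\rangle\,df(s)dh(t)$ and $\|f\|_1\leq\iint|\Delta f|=2\int p_s(1-p_s)\,df(s)$. For $s\leq t$ we have $\langle e_s,e_t\rangle=(1-p_s)p_t\geq p_s(1-p_s)p_t(1-p_t)$. Therefore
\begin{equation}\label{cov}
\|f\|_1\|h\|_1\leq4\langle f,h\rangle,\qquad f,h\in\CC .
\end{equation}

\section{Free moment maps and the dispersive order}

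We first need the Schwinger--Dyson equation for all monotone test functions, including discontinuous ones.

\begin{lemma}\label{SDlemma}
Let $Y\in\CC\setminus\{0\}$ and $X=\M Y$. Then
\begin{equation}\label{SD}
\langle Y,h\rangle=\iint\frac{\Delta h}{\Delta X}\qquad\text{for all }h\in\CC .
\end{equation}
In particular, $\langle X,Y\rangle=1$ and $\M$ is injective. Conversely, a bi-Lipschitz $X\in\CC$ which satisfies \eqref{SD} equals $\M Y$.
\end{lemma}

\begin{proof}
Let $\nu=X_\sharp\eta$. If $\phi$ is Lipschitz, $X+t\phi\circ X$ is nondecreasing for small $|t|$. Centering it and differentiating $F_Y$ at $t=0$, we get
\begin{equation}\label{SDlip}
\langle Y,\phi\circ X\rangle=\iint\J\phi\;d\nu\,d\nu .
\end{equation}
Apply this to the real and imaginary parts of $\phi(s)=1/(z-s)$, where $z=a+ir$ and $r>0$. With $G=\int\phi\,d\nu$, this gives the familiar identity $G^2=\int Y(z-X)^{-1}d\eta$. Put $m=\int|z-s|^{-2}d\nu(s)$. Then $|G|\geq|\operatorname{Im}G|=rm$, so $r^2m^2\leq\|Y\|_2\,m^{1/2}$. Hence
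\begin{equation}\label{holder}
\nu([a-r,a+r])\leq2r^2m\leq2\|Y\|_2^{2/3}r^{2/3}.
\end{equation}

Now \eqref{SDlip} reads $\int\phi'P\,da=\int\phi'Q\,da$, where
\[
P(a)=\int_{\{X>a\}}Y\,d\eta,\qquad Q(a)=2\iint_{s<a<t}\frac{d\nu(s)d\nu(t)}{t-s}.
\]
Thus $P=Q$ almost everywhere. As $\nu$ has no atoms, $P$ is continuous, and so is the part of $Q$ coming from $t-s>r$, for each $r>0$. By \eqref{holder}, the pairs with $2^{-j-1}<t-s\leq2^{-j}$ contribute $O(2^{-j/3})$ to $Q(a)$, uniformly in $a$. So $Q$ is continuous, and $P=Q$ everywhere. At $a=X(s)$ this is \eqref{SD} for $h=e_s$. The general case follows from \eqref{layer} and Tonelli's theorem.

For the converse, let $Z\in\CC$. From $\langle X,Y\rangle=1$ and $\log r\leq r-1$ we get
\[
F_Y(Z)-F_Y(X)=\langle Y,Z\rangle-1-\iint\log\frac{\Delta Z}{\Delta X}\geq\langle Y,Z\rangle-\iint\frac{\Delta Z}{\Delta X}=0.\qedhere
\]
\end{proof}

\begin{lemma}\label{smooth}
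We have $\M\Id=\Id$. Let $k\geq1$ and $Z_t=\Id+tU_k$. For small $|t|$, we have $Z_t=\M\widetilde Z_t$ with $\Lip(\widetilde Z_t-Z_{-kt})=O(t^2)$.
\end{lemma}

\begin{proof}
Put $a_t=1/(1+t\J U_k)$. Since $2\,\mathrm{PV}\!\int\frac{d\eta(y)}{x-y}=x$ on $I$, the function
\[
\widetilde Z_t(x):=2\,\mathrm{PV}\!\int\frac{a_t(x,y)}{x-y}\,d\eta(y)=x\,a_t(x,x)+2\int\frac{a_t(x,y)-a_t(x,x)}{x-y}\,d\eta(y)
\]
is smooth in $(t,x)$ near $\{0\}\times[-2,2]$, and $\widetilde Z_0=\Id$. The truncated integrals defining the principal value are uniformly bounded, because the density of $\eta$ is H\"older on $\R$. By symmetry of $a_t$, it follows that $\langle\widetilde Z_t,h\rangle=\iint a_t\,\J h$ for every nondecreasing $h\in L^2(\eta)$.

Taking $h=1$ shows that $\widetilde Z_t$ is centered. For small $|t|$ it is increasing, so $Z_t=\M\widetilde Z_t$ by Lemma \ref{SDlemma}. By linearity we may also take $h=U_j$, and differentiating at $t=0$ gives $\partial_t\widetilde Z_t|_{t=0}=-kU_k$.
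\end{proof}

\begin{definition}
A \emph{Robinson kernel} is a symmetric measurable function $w$, defined off the diagonal of $I^2$, such that $\inf w>0$ and $w(x,y)$ does not increase when $x$ moves away from $y$, on either side. We put $\E_w(f,h)=\iint w\,\Delta f\,\Delta h$. For $u\in\VV$ and $v\in L^2_0$, we write $\LL_wu=v$ if, for every $h\in\VV$, the integral $\E_w(u,h)$ converges absolutely and equals $\langle v,h\rangle$.
\end{definition}

Any two solutions of the nonlinear problem solve a common linear one. Indeed, let $X_i=\M Y_i$ for $i=1,2$. Then $w=1/(\Delta X_1\Delta X_2)$ is a Robinson kernel, and \eqref{SD} says that
\begin{equation}\label{linear}
\LL_wX_1=Y_2,\qquad \LL_wX_2=Y_1 .
\end{equation}
When $X_2=Y_1$, the form $\E_w$ is the Dirichlet form of the non-commutative Hessian manifold of \cite{D1}, written in semicircular coordinates. For $D=X_1-X_2$, equation \eqref{linear} gives the stability estimate
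\begin{equation}\label{stab}
\frac{2\|D\|_2^2}{\osc X_1\,\osc X_2}\leq\E_w(D,D)\leq\|Y_1-Y_2\|_2\|D\|_2 .
\end{equation}

\begin{lemma}\label{robinson}
If $w$ is a Robinson kernel and $\LL_wu=v$ with $v\in\CC$, then $u\in\CC$.
\end{lemma}

\begin{proof}
Let $N>w_0:=\inf w$ and $w_N=\min(w,N)$. The form $\E_{w_N}$ is given by a self-adjoint operator $L_N$ on $L_0^2$ with $2w_0\leq L_N\leq2N$. The operator $S=1-L_N/(2N)$ therefore has norm less than $1$, and
\[
Sf(x)=\int\Big(1-\frac{w_N(x,y)}N\Big)\big(f(x)-f(y)\big)\,d\eta(y).
\]
Let $f\in\CC$ and fix $y$. For $x>y$ the integrand is a product of two nonnegative nondecreasing functions of $x$. For $x<y$ it is minus a product of two nonnegative nonincreasing ones. It is thus nondecreasing in $x$, and $S\CC\subset\CC$. Consequently
\[
u_N:=L_N^{-1}v=\frac1{2N}\sum_{j\geq0}S^jv\in\CC .
\]
Since $\|u_N\|_2\leq\|v\|_2/(2w_0)$, a subsequence converges weakly to some $\bar u\in\CC$ as $N\to\infty$.

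Put $Q_N(f)=\E_{w_N}(f,f)-2\langle v,f\rangle$, and define $Q$ likewise with $w$. As $u_N$ minimizes $Q_N$, we have $Q_M(u_N)\leq Q_N(u_N)\leq Q_N(u)\leq Q(u)$ for $M\leq N$. Weak lower semicontinuity gives $Q_M(\bar u)\leq Q(u)$, and monotone convergence gives $Q(\bar u)\leq Q(u)$. But $\bar u-u\in\VV$ is an admissible test function, so $Q(\bar u)-Q(u)=\E_w(\bar u-u,\bar u-u)$. Hence $u=\bar u$.
\end{proof}

\begin{theorem}[Comparison principle]\label{order}
If $\mu,\nu\in\PP$ and $\mu\preceq\nu$, then $\M\nu\preceq\M\mu$.
\end{theorem}

\begin{proof}
If $Y_2\preceq Y_1$, then \eqref{linear} gives $\LL_w(X_2-X_1)=Y_1-Y_2\in\CC$. Apply Lemma \ref{robinson}.
\end{proof}

Comparing $Y$ with multiples of $\Id$, we see that $\M Y\succeq\Id/\Lip Y$ when $Y$ is Lipschitz. If $Y$ is bi-Lipschitz, then so is $\M Y$, and
\begin{equation}\label{nested}
\frac1{\Lip Y}\leq(\M Y)'\leq\frac1{\ell(Y)}\quad\text{a.e.}
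\end{equation}
We also recover the two contraction theorems of \cite{D1} without their smoothness hypotheses.

\begin{corollary}
Let $V:\R\to\R$ and $\epsilon>0$ be such that $V(s)-\epsilon s^2/2$ is convex and $\nu_V$ is centered. The monotone map $X$ from $\eta$ to $\nu_V$ is $\epsilon^{-1/2}$-Lipschitz, and the monotone map from $\M\nu_V$ to $\nu_V$ is $\epsilon^{-1}$-Lipschitz.
\end{corollary}

\begin{proof}
We have $X=\M Y$ with $Y=V'\circ X$. Use \eqref{linear} with $X_1=X$ and $X_2=\Id$. Adding $\sqrt\epsilon/2$ to the kernel adds $\sqrt\epsilon$ to the operator, so
\[
\LL_{w+\sqrt\epsilon/2}(\Id-\sqrt\epsilon X)=Y-\epsilon X\in\CC .
\]
Lemma \ref{robinson} gives $X\preceq\epsilon^{-1/2}\Id$. Then $\M X\succeq\epsilon^{1/2}\Id\succeq\epsilon X$ by Theorem \ref{order}.
\end{proof}

\section{A maximum principle and a universal Lipschitz bound}

The kernels in \eqref{linear} decrease at a definite speed, and this makes Lemma \ref{robinson} quantitative. For $\delta>0$ we set
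\[
\Phi_\delta(u)=\inf_{x\in I}\int\frac{|u(x)-u(y)|}{\max(\delta,|x-y|)^3}\,d\eta(y),\qquad\omega(\delta)=\Phi_\delta(\Id).
\]
For $\delta\leq1$, the set $\{y:\delta\leq|x-y|\leq2\delta\}$ has $\eta$-mass at least $c\,\delta^{3/2}$, uniformly in $x\in I$. Hence $\omega(\delta)\to\infty$ as $\delta\to0$.

\begin{proposition}\label{max}
Let $Y_1,Y_2\in\CC$ be bi-Lipschitz, let $X_i=\M Y_i$, and put
\[
\gamma=\frac{\ell(X_2)}{(\Lip X_1)(\Lip X_2)^2}.
\]
Let $u=\alpha X_1+\beta X_2$ and $v=\alpha Y_2+\beta Y_1$, with $\alpha,\beta\in\R$. If $\ell(u)=0$, then for every $\delta>0$,
\[
\ell(v)+2\gamma\,\Phi_\delta(u)\leq0 .
\]
\end{proposition}

\begin{proof}
The kernel $w=1/(\Delta X_1\Delta X_2)$ is locally Lipschitz off the diagonal. For each $y$ and almost every $x$,
\[
-\operatorname{sgn}(x-y)\,\partial_xw\geq\frac{X_2'(x)}{|\Delta X_1|\,(\Delta X_2)^2}\geq\frac\gamma{|x-y|^3}.
\]
Put $b(r)=\gamma\int_0^r\max(\delta,t)^{-3}dt$. Then $\widetilde w=w+b(|x-y|)$ is still a Robinson kernel. By \eqref{linear},
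\[
\LL_{\widetilde w}u=v+Bu,\qquad\LL_{\widetilde w}X_1=Y_2+BX_1,
\]
where $Bf(x)=2\int b(|x-y|)(f(x)-f(y))\,d\eta(y)$. Both right-hand sides are centered and Lipschitz. Since $u$ is nondecreasing, for almost every $x$,
\[
(Bu)'(x)\geq2\int b'(|x-y|)\,|u(x)-u(y)|\,d\eta(y)\geq2\gamma\,\Phi_\delta(u).
\]
If the conclusion failed, we would have $\ell(v+Bu)>0$. For small $s>0$, the function $\LL_{\widetilde w}(u-sX_1)$ would then belong to $\CC$. Lemma \ref{robinson} would give $\ell(u)\geq s\,\ell(X_1)>0$, a contradiction.
\end{proof}

We apply this proposition three times.

\begin{theorem}[Universal Lipschitz bound]\label{lip}
There is a universal constant $C_0$ such that, for every $Y\in\CC\setminus\{0\}$,
\[
\Lip(\M Y)\leq C_0\|\M Y\|_1 .
\]
Moreover, $\M^2Y$ is bi-Lipschitz and $R(\M^2Y)\leq4C_0^2$.
\end{theorem}

\begin{proof}
Let $X=\M Y$. Suppose first that $Y$ is bi-Lipschitz, and put $K=\Lip X$. Apply Proposition \ref{max} with $X_1=X$, $X_2=\Id$ and $u=K\Id-X$. Here $\gamma=1/K$, $v=KY-\Id$ and $\ell(v)\geq-1$. Therefore
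\[
K\omega(\delta)-\delta^{-3}\osc X\leq\Phi_\delta(u)\leq K/2 .
\]
Fix $\delta$ with $\omega(\delta)\geq1$. Then $K\leq2\delta^{-3}\osc X$, and \eqref{interp} with $\eps=\delta^3/4$ gives $K\leq C_0\|X\|_1$.

For general $Y$, choose bi-Lipschitz $Y_j\in\CC$ converging to $Y$ in $L^2(\eta)$. By \eqref{cov} and Lemma \ref{SDlemma}, $\Lip(\M Y_j)\leq4C_0/\|Y_j\|_1$, which is bounded. So $\M Y_j\to X$ in $L^2(\eta)$ by \eqref{stab}, and the bound passes to the limit.

Finally, $\M X\succeq\Id/\Lip X$. Using \eqref{cov} again,
\[
R(\M X)\leq(\Lip X)(\Lip\M X)\leq C_0^2\|X\|_1\|\M X\|_1\leq4C_0^2.\qedhere
\]
\end{proof}

\begin{remark}\label{two}
Two steps are needed. If $\M Y\succeq\kappa\Id$ with $\kappa>0$, then \eqref{SD} gives $\langle Y,e_s\rangle\leq\kappa^{-1}\langle\Id,e_s\rangle$ for all $s$. Letting $s\to\pm2$ shows that $|Y|\leq2/\kappa$. So $\M Y$ is never bi-Lipschitz when $Y$ is unbounded.
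\end{remark}

The number $\log R(X)$ is the distance from $X$ to $\Id$ in Hilbert's projective metric on $\CC$. The next result is thus in the spirit of Birkhoff's contraction theorem \cite{Bi}, although $\M$ is not linear.

\begin{theorem}[Contraction of the distortion]\label{contr}
For every bi-Lipschitz $Y\in\CC$,
\[
R(\M Y)-1\leq\theta\,\big(R(Y)-1\big),\qquad\theta:=\tfrac{64}{65}.
\]
\end{theorem}

\begin{proof}
Let $X=\M Y$, $K=\Lip X$ and $\kappa=\ell(X)$. For any $u\in\CC$ and $x\in I$,
\[
\langle u,\Id\rangle=\int y\,(u(y)-u(x))\,d\eta(y)\leq2\int|u(x)-u(y)|\,d\eta(y),
\]
so $\Phi_4(u)\geq\langle u,\Id\rangle/128$. Apply Proposition \ref{max}, with $X_1=X$, $X_2=\Id$ and $\delta=4$, to $u_1=K\Id-X$ and to $u_2=X-\kappa\Id$. Writing $a_i=\langle u_i,\Id\rangle/(64K)\geq0$, we obtain
\[
0<K\ell(Y)\leq1-a_1,\qquad\kappa\Lip Y\geq1+a_2 .
\]
Since $a_1+a_2=(K-\kappa)/(64K)$, we conclude that
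\[
R(Y)\geq\frac K\kappa\cdot\frac{1+a_2}{1-a_1}\geq\frac K\kappa(1+a_1+a_2)=R(X)+\frac{R(X)-1}{64}.\qedhere
\]
\end{proof}

The third application is an inequality of Doeblin--Fortet type. It will turn $L^2$ estimates into Lipschitz ones with no loss in the rate.

\begin{lemma}\label{DF}
For every $\eps>0$ there is $C_\eps$ such that, if $Y_1,Y_2\in\CC$ are Lipschitz with derivatives in $[\frac12,2]$, then
\[
\Lip(\M Y_1-\M Y_2)\leq\eps\Lip(Y_1-Y_2)+C_\eps\|\M Y_1-\M Y_2\|_2 .
\]
\end{lemma}

\begin{proof}
By \eqref{nested}, the derivatives of $X_i=\M Y_i$ lie in $[\frac12,2]$, so $\gamma\geq1/16$. Let $D=X_1-X_2$ and $t=\operatorname{ess\,sup}D'/X_2'$, so that $D'\leq2\max(t,0)$. Suppose that $t>0$. The function $u=tX_2-D$ satisfies $\ell(u)=0$. The corresponding $v=tY_1+Y_1-Y_2$ satisfies $\ell(v)\geq-\Lip(Y_1-Y_2)$. Proposition \ref{max} gives
\[
\tfrac t2\,\omega(\delta)-\delta^{-3}\osc D\leq\Phi_\delta(u)\leq8\Lip(Y_1-Y_2).
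\]
Exchanging the two indices bounds $-D'$ in the same way. Hence
\[
\Lip D\leq\frac4{\omega(\delta)}\Big(8\Lip(Y_1-Y_2)+\delta^{-3}\osc D\Big).
\]
Choose $\delta$ with $\omega(\delta)\geq64/\eps$. By \eqref{interp}, the term containing $\osc D$ is at most $\frac12\Lip D+C\|D\|_2$, where $C$ depends only on $\eps$. The lemma follows.
\end{proof}

\section{Convergence of the iterates to the semicircular law}

Theorems \ref{lip} and \ref{contr} already give uniform exponential convergence. To reach the optimal rate, we linearize. Let $Y\in\CC$ be bi-Lipschitz, and put $X=\M Y$, $f=X-\Id$ and $g=Y-\Id$. Equation \eqref{linear} with $X_1=X$ and $X_2=\Id$ reads
\begin{equation}\label{fg}
\iint\frac{\J f\,\J h}{\J X}=-\langle g,h\rangle,\qquad h\in\VV .
\end{equation}
Thus $\langle f+\N^{-1}g,h\rangle_H=\iint(1-1/\J X)\,\J f\,\J h$ for centered polynomials $h$, and
\begin{equation}\label{lin}
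\|f+\N^{-1}g\|_H\leq\|1-1/\J X\|_\infty\,\|f\|_H .
\end{equation}

\begin{lemma}\label{step}
Let $(f_n)_{n\geq2}$ be a sequence in $H$ such that
\[
\|f_{n+1}+\N^{-1}f_n\|_H\leq A\theta^{n+1}\|f_{n+1}\|_H .
\]
Let $k\geq1$ be an integer, and suppose that $g_n=(-k)^nf_n$ is bounded in $H$. Then $g_n\to cU_k$ in $H$ for some $c\in\R$. If $c=0$, then
\[
\|f_n\|_H\leq C(A,k)\,(k+1)^{-n}\sup_m\|g_m\|_H .
\]
\end{lemma}

\begin{proof}
All norms are those of $H$. We have $g_{n+1}=k\N^{-1}g_n+s_{n+1}$ with $\|s_n\|\leq A\theta^n\|g_n\|$, which is summable. So the coefficient of $g_n$ along $U_k$ converges. For $j<k$, the coefficient $a_n$ along $U_j$ is bounded and satisfies $|a_n|\leq\frac jk|a_{n+1}|+o(1)$, so it tends to $0$. Let $\Pi$ be the projection onto the span of $U_1,\dots,U_k$. Then
\[
\|(1-\Pi)g_{n+1}\|\leq\tfrac k{k+1}\|(1-\Pi)g_n\|+\|s_{n+1}\|,
\]
so $(1-\Pi)g_n\to0$. This proves the first claim.

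Suppose that $c=0$. From $\|\Pi g_n\|\leq\|\Pi g_{n+1}\|+\|s_{n+1}\|$ and $\Pi g_n\to0$, we get $\|\Pi g_{n+1}\|\leq\sum_{m>n+1}\|s_m\|$. With $G_n=\sup_{m\geq n}\|g_m\|$, it follows that
\[
\|g_{n+1}\|\leq\Big(\frac k{k+1}+A\sum_{m>n}\theta^m\Big)G_n=\Big(\frac k{k+1}+64A\theta^n\Big)G_n .
\]
The right-hand side is nonincreasing in $n$, so it also bounds $G_{n+1}$. Multiplying these inequalities gives $G_n\leq C(A,k)(\frac k{k+1})^nG_2$.
\end{proof}

\begin{theorem}[Uniform convergence]\label{main}
There is a universal constant $C$ with the following property. Let $\mu\in\PP$, and let $T_n$ be the nondecreasing map sending $\eta$ to $\M^n\mu$. There is $\lambda>0$ such that, with $\lambda_n=\lambda^{(-1)^n}$, for every $n\geq2$ the map $T_n$ is bi-Lipschitz and
\[
\|\log(T_n'/\lambda_n)\|_\infty\leq C\,2^{-n}.
\]
\end{theorem}

\begin{proof}
By Theorems \ref{lip} and \ref{contr}, $R(T_n)-1\leq A\theta^n$ for $n\geq2$, with $A$ universal. Let $I_n=[\ell(T_n),\Lip T_n]$. By \eqref{nested}, the intervals $I_2,\,1/I_3,\,I_4,\,1/I_5,\dots$ are nested, so they shrink to a point $\lambda>0$. Dividing $T_0$ by $\lambda$ divides $T_n$ by $\lambda_n$, and we may assume that $\lambda=1$.

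Then $1\in I_n$, so $T_n'$ and $\J T_n$ lie between $1/R(T_n)$ and $R(T_n)$. Put $f_n=T_n-\Id$. We obtain
\[
\|f_n\|_H\leq\Lip f_n\leq A\theta^n,\qquad\|1-1/\J T_n\|_\infty\leq A\theta^n .
\]
By \eqref{lin}, Lemma \ref{step} applies with $k=1$ and $c=0$. It gives $\|f_n\|_H\leq C2^{-n}$.

Beyond a universal index, $T_n'$ takes its values in $[\frac12,2]$. Lemma \ref{DF} with $Y_1=T_n$ and $Y_2=\Id$ then gives
\[
\Lip f_{n+1}\leq\tfrac14\Lip f_n+C2^{-n}.
\]
Hence $2^n\Lip f_n$ is bounded by a universal constant for all $n\geq2$. As $T_n'\geq1/(1+A)$, the same is true of $2^n\|\log T_n'\|_\infty$.
\end{proof}

The uniformity has a consequence for the inverse operation $\nu_\varphi\mapsto(\varphi')_\sharp\nu_\varphi$, which replaces a law by the law of its conjugate variable. Only semicircular laws keep a convex potential when this operation is repeated indefinitely.

\begin{corollary}[Rigidity]
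Let $\nu\in\M^n(\PP)$ with $n\geq2$. The monotone map from $\eta$ to $\nu$ has distortion at most $\exp(C2^{1-n})$. In particular, $\bigcap_n\M^n(\PP)$ is the set of centered semicircular laws, and these are the only periodic points of $\M$.
\end{corollary}

\begin{proof}
The bound follows from Theorem \ref{main}, and an element of $\CC$ with distortion $1$ is linear. Conversely, $\M^2$ fixes every centered semicircular law.
\end{proof}

\section{The exact rate of convergence}\label{exact}

To identify the rate of a given orbit, we must exclude convergence faster than every exponential. For $f\in H\setminus\{0\}$, let $q(f)=\|f\|_H^2/\|f\|_2^2$ be its Dirichlet quotient.

\begin{lemma}\label{freq}
Let $Y\in\CC$ be bi-Lipschitz, with $g=Y-\Id\neq0$. Put $X=\M Y$ and $f=X-\Id$. Then
\[
\|f\|_2\geq\frac{\ell(X)}{q(g)}\|g\|_2,\qquad q(f)\leq R(X)\,q(g).
\]
\end{lemma}

\begin{proof}
Let $\E(h)=\iint(\J h)^2/\J X$, so that $\|h\|_H^2/\Lip X\leq\E(h)\leq\|h\|_H^2/\ell(X)$. Take $h=f$ and then $h=g$ in \eqref{fg}. The Cauchy--Schwarz inequality gives
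\[
\E(f)\leq\|f\|_2\|g\|_2,\qquad\|g\|_2^4\leq\E(f)\,\E(g).
\]
Hence $\|g\|_2^3\leq\|f\|_2\,\E(g)$, which proves the first claim. The second follows from
\[
\frac{\E(f)}{\|f\|_2^2}\leq\frac{\|g\|_2^2}{\E(f)}\leq\frac{\E(g)}{\|g\|_2^2}.\qedhere
\]
\end{proof}

\begin{theorem}[Exact rates]\label{rate}
Suppose that $\mu\in\PP$ is not semicircular. With the notation of Theorem \ref{main}, there are an integer $k=k(\mu)\geq2$ and a real number $c\neq0$ such that
\[
\Lip\big(\lambda_n^{-1}T_n-\Id-c\,(-k)^{-n}U_k\big)=o(k^{-n}).
\]
If $\mu$ is symmetric, then $k$ is odd.
\end{theorem}

\begin{proof}
Assume again that $\lambda=1$, and put $f_n=T_n-\Id$. Since $\M$ is injective, no $f_n$ vanishes. The product $\prod_{n\geq2}R(T_n)$ is finite, so $(q(f_n))_{n\geq2}$ is bounded by Lemma \ref{freq}. The same lemma then gives $r>0$ with $\|f_{n+1}\|_2\geq r\|f_n\|_2$ for all $n\geq2$.

There is therefore a largest integer $k$ for which $k^n\|f_n\|_H$ is bounded, and $k\geq2$ by Theorem \ref{main}. By Lemma \ref{step}, $(-k)^nf_n\to cU_k$ in $H$, and the maximality of $k$ forces $c\neq0$.

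To pass to the Lipschitz norm, we compare the orbit with the smooth solutions of Lemma \ref{smooth}. Put $t_n=c(-k)^{-n}$ and $d_n=\Lip(T_n-Z_{t_n})$. We have
\[
\Lip(T_n-\widetilde Z_{t_{n+1}})\leq d_n+O(k^{-2n}),\qquad\|T_{n+1}-Z_{t_{n+1}}\|_2=o(k^{-n}).
\]
For large $n$, apply Lemma \ref{DF} to $Y_1=T_n$ and $Y_2=\widetilde Z_{t_{n+1}}$, with $\eps=1/(2k)$. It gives $k^{n+1}d_{n+1}\leq\frac12k^nd_n+o(1)$, so $k^nd_n\to0$.

If $\mu$ is symmetric, every $T_n$ is odd by the uniqueness in Theorem \ref{BB}. Then $U_k$ is odd, and so is $k$.
\end{proof}

\begin{theorem}\label{all}
For every integer $k\geq2$, there is a non-semicircular $\mu\in\PP$ with $k(\mu)=k$. It can be taken to be the image of $\eta$ under a polynomial of degree at most $k$ which is increasing on $I$.
\end{theorem}

\begin{proof}
Let $E$ be the span of $U_1,\dots,U_k$, let $\Pi$ be the projection onto $E$, and put $\rho=1+\frac1{2k}$. Choose a closed ball $B\subset E$ centered at $0$, so small that every $p\in B$ satisfies
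\[
\tfrac12\leq1+p'\leq2,\qquad\exp\big(64(R(\Id+p)-1)\big)\leq\rho .
\]
For $p\in B$ put $f_n(p)=\M^n(\Id+p)-\Id$, without any rescaling.

By \eqref{nested}, all the maps $\M^n(\Id+p)$ have derivatives in $[\frac12,2]$. For two such maps, the kernel $w$ is at least $1/(4(x-y)^2)$, so \eqref{stab} yields $\|\M Y_1-\M Y_2\|_H\leq4\|Y_1-Y_2\|_2$. Thus $f_n:B\to H$ is continuous. Also $\Lip f_n(p)=O(\|p\|_2)$ by \eqref{nested}. So \eqref{lin} gives, for fixed $n$,
\begin{equation}\label{diff}
f_n(p)=(-\N)^{-n}p+O(\|p\|_2^2).
\end{equation}

For $p\neq0$ put $q_n(p)=q(f_n(p))$. Theorem \ref{contr} gives $\prod_{n\geq1}R(\M^n(\Id+p))\leq\rho$. By Lemma \ref{freq},
\begin{equation}\label{mono}
q_n(p)\leq\rho\,q_m(p)\qquad\text{for }0\leq m\leq n .
\end{equation}
Since $q_0(p)\leq k$, we get $q_n(p)\leq k+\frac12<k+1$. In particular $\Pi f_n(p)\neq0$.

Fix $N$, and consider the map $p\mapsto\Pi f_N(p)/\|\Pi f_N(p)\|_2$ from $\partial B$ to the unit sphere of $E$. Replace $p$ by $sp$ and let $s\downarrow0$. By \eqref{diff}, this is a homotopy to the map induced by the linear isomorphism $(-\N)^{-N}$ of $E$. So our map has degree $\pm1$ and is onto. Choose $p_N\in\partial B$ whose image is $U_k$. Then $q_N(p_N)\geq k$, and \eqref{mono} gives $q_n(p_N)\geq k/\rho\geq k-\frac12$ for $n\leq N$.

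Let $p\in\partial B$ be a limit point of $(p_N)$. By continuity,
\[
k-\tfrac12\leq q_n(p)\leq k+\tfrac12\qquad\text{for all }n .
\]
The measure $\mu=(\Id+p)_\sharp\eta$ is not semicircular, because $q_0(p)>1$. Its scale $\lambda$ equals $1$: otherwise $f_{2n}(p)$ would converge in $H$ to $(\lambda-1)\Id\neq0$, and $q_{2n}(p)$ would tend to $1$. Theorem \ref{rate} now gives $q_n(p)\to k(\mu)$, so $k(\mu)=k$.
\end{proof}

We finally return to the free moment Stein kernels of \cite{D1}. For $n\geq2$, the kernel $A_n$ of $\mu_n=\M^n\mu$ is given by
\[
A_n\big(T_n(x),T_n(y)\big)=\frac{\J T_n(x,y)}{\J T_{n+1}(x,y)} .
\]
Equation \eqref{SD}, applied to $\phi\circ T_n$, gives the Stein identity $\int s\phi(s)\,d\mu_n=\iint A_n\,\J\phi\,d\mu_n d\mu_n$ for Lipschitz $\phi$.

\begin{corollary}
For every $\mu\in\PP$ and $n\geq2$, we have $\|\log(A_n/\lambda_n^2)\|_\infty\leq C2^{1-n}$. If $\mu$ is not semicircular, then, uniformly in $x\neq y$,
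\[
\lambda_n^{-2}A_n\big(T_n(x),T_n(y)\big)=1+c\Big(1+\frac1k\Big)(-k)^{-n}\J U_k(x,y)+o(k^{-n}),
\]
and the dilation $\bar\mu_n$ of $\mu_n$ by $\lambda_n^{-1}$ satisfies $W_2(\bar\mu_n,\eta)\sim|c|\,k^{-n}$.
\end{corollary}

\begin{proof}
Insert Theorems \ref{main} and \ref{rate} into the formula for $A_n$, and use $W_2(\bar\mu_n,\eta)=\|\lambda_n^{-1}T_n-\Id\|_2$.
\end{proof}

\section{Remarks and open questions}\label{remarks}

The classical analogue of Theorem \ref{main} is false, already on the line. Let $Y$ and $X$ be the quantile functions on $(0,1)$ of a moment measure and of the corresponding measure $e^{-\varphi}dx$. Then $1/X'(s)=e^{-\varphi(X(s))}=-\int_0^sY$. If $-Y(s)\asymp(\log\frac1s)^\alpha$ as $s\to0$, with $0<\alpha<1$, it follows that $-X(s)\asymp(\log\frac1s)^{1-\alpha}$. The exponents $\alpha$ and $1-\alpha$ therefore alternate forever. For $\alpha\neq\frac12$, no iterate is a bi-Lipschitz image of a Gaussian.

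\bigbreak
The iteration is the alternating minimization of the symmetric functional
\[
\mathcal F(X,Y)=\langle X,Y\rangle-\iint\log\J X-\iint\log\J Y .
\]
Starting from $T_0=Y$, we have $\mathcal F(X,Y)\geq\mathcal F(T_1,T_0)\geq\mathcal F(T_2,T_1)\geq\cdots$, and this sequence tends to $1$ by Theorem \ref{main}. The resulting bound $\mathcal F\geq1$ is the symmetrized free Talagrand inequality of Diez \cite{D2} for two centered measures on the line, of which we thus obtain another proof.

\bigbreak
We have not optimized $C_0$ or $\theta$. By Theorems \ref{rate} and \ref{all}, the best constant in Theorem \ref{contr} lies in $[\frac12,\frac{64}{65}]$, and we do not know its value. Our arguments use the order of the real line throughout. Whether semicircular systems attract the iteration in several non-commuting variables is left open.

\end{document}
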